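\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}[section]

\newenvironment{proof}{\par\smallbreak\noindent{\bf Proof.~}}
{\unskip\nobreak\hfill$\blacksquare$\par\medbreak}
\newenvironment{claim}{\par\smallskip\noindent{\it Claim.}}{\par}
\newenvironment{proofofclaim}{\par\smallbreak\noindent{\it Proof of Claim.}}
{\unskip\nobreak\hfill$\Box$\par\smallbreak}

\newcommand{\NC}{\ensuremath{\mathrm{NC}}}
\newcommand{\ac}[1]{\ensuremath{\mathrm{AC}^{#1}}}
\newcommand{\tc}[1]{\ensuremath{\mathrm{TC}^{#1}}}

\title{Parallel Canonization from Invariants:\\
A Short Proof for Small Separators\\ and Bounded Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\sloppy

\maketitle

\begin{abstract}
  A \emph{complete invariant} names the isomorphism type of a graph,
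  while a \emph{canonical labeling} numbers the vertices so that
  isomorphic graphs become equal. Suppose that the colored graphs of a
  class $C$ have a complete invariant in \ac{k}, where $k\ge1$.
  K\"obler and Verbitsky proved that $C$ then has a canonical labeling
  in \ac{k+1} if it is hereditary and has separators of bounded size
  (likewise for TC), and in \ac{k} if it has bounded rigidity index. We
  give a short, self-contained proof with the same bounds. Their
  recursion on recolored subgraphs is replaced by the repetition of one
  step, which lengthens a list of vertices of the input graph and is
  justified by one gluing argument. As a by-product, this time relying
  on a structure theorem of Grohe, we obtain the \ac{k+1} bound for
  every hereditary class that excludes a minor, under the same
  assumption on the invariant.
\end{abstract}

\section{Introduction}

\noindent
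A \emph{complete invariant} for a class of graphs is a function $f$
that takes the same value on two members $G$ and $H$ if and only if
$G\cong H$. A \emph{canonical labeling} numbers the vertices of each
graph by $1,\ldots,n$ in such a way that the renumbered graph is a
complete invariant.

Gurevich \cite{Gur97} showed how to pass from the former to the latter
in polynomial time. In terms of colored graphs, his method builds a
list of vertices, each with a color of its own. At every stage it
appends a vertex that makes the invariant of the resulting colored
graph least. There are $n$ stages, which led K\"obler and Verbitsky
\cite{KV08} to ask the following.

\begin{question}\label{que:nc}
  For which classes of graphs does a complete invariant in \NC\ give
  rise to a canonical labeling in \NC?
\end{question}

\noindent
Their main result, for an invariant that accepts colored graphs, covers
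hereditary classes with separators of bounded size (Theorem
\ref{thm:sep} below) and classes of bounded rigidity index (Theorem
\ref{thm:rig}). Most of the work goes into the first case. There the
algorithm of \cite{KV08} selects a separator, cuts out the remaining
components, and calls itself on each of them. For the components to
remember how they were attached, their vertices are recolored by their
neighborhoods in the separator, with a fresh palette at every level of
the recursion. The invariant is used in three ways: to select the
separator, to order the components, and to label the small components
in an exhaustive base case.

We show that Gurevich's method can instead be run in parallel as it
stands, on the whole graph. The obstacle to appending two vertices at
once is that their separate isomorphism types do not determine the type
of the pair. They do, however, if the vertices lie in different
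components of the unlisted part of the graph, because isomorphisms can
be glued along the list. We may therefore append one separator from
every component at the same time. Nothing is cut out, so there are no
neighborhood colors, no palettes, no recursion and no base case. One
value of the invariant both selects a separator and determines its
place in the list. The gluing argument also proves that ties may be
broken arbitrarily, which is stated in \cite{KV08} without proof.

Several ingredients are borrowed. The growing list is Gurevich's.
Selecting a separator by the least value of the invariant, and halving
the components to bound the depth, are ideas of \cite{KV08}. Assembling
an isomorphism component by component is folklore, and components are
exploited in a related way in practical canonical labeling
\cite{JK11}. For bounded rigidity index the original argument is
already short, and ours is essentially the same one, phrased in terms
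of lists.

Levet, Rombach and Sieger \cite{LRS24} have adapted the recursive
scheme of \cite{KV08} to bounded rank-width. There is also an indirect
route to Theorem~\ref{thm:sep}. The classes it concerns have bounded
treewidth (see \cite{DN19}), and such classes can be canonized in
\ac1 \cite{Wag11} and even in logarithmic space \cite{ES17}. This gives
a better bound and needs no invariant, but it rests on far longer
arguments. We use none of these results.

Our notation is set up in Section \ref{s:defn}, and the two parts of
the theorem of K\"obler and Verbitsky are proved in Sections
\ref{s:sep} and \ref{s:rig}. Section \ref{s:minor} is a supplement on
which these proofs do not depend. It combines the two algorithms and,
with the help of a theorem of Grohe \cite{Gro17}, extends the reduction
to proper minor-closed classes, a problem posed in \cite{KV08}. Section
\ref{s:concl} lists some open questions.

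\section{Preliminaries}\label{s:defn}

\noindent
As in \cite{KV08}, circuits are DLOGTIME-uniform and of polynomial
size. The class \ac{k} corresponds to unbounded fan-in and depth
$O(\log^k n)$, and \tc{k} admits threshold gates in addition. We need
two standard facts. Connected components can be found in \ac1, by
repeated squaring of the adjacency matrix. Comparing, counting, sorting
and concatenating polynomially many strings can be done in
$\tc0\subseteq\ac1$.

Graphs are finite and simple, and classes of graphs are closed under
isomorphism. We write $|G|$ for the number of vertices of $G$. An input
graph has vertex set $\{1,\ldots,n\}$. A \emph{coloring} of it adds $n$
unary relations, possibly empty, which isomorphisms have to preserve.
The class of all colorings of graphs in $C$ is denoted by $C^*$. The
values of an invariant are strings, compared lexicographically.

A \emph{list} in $G$ is a sequence $L$ of distinct vertices. It is
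\emph{full} if it contains all vertices. Concatenation is written as
$Ls$, and $G-L$ is the subgraph induced by the vertices outside $L$.
Let $G_L$ be the coloring of $G$ in which the $i$-th entry of $L$ has
color $i$ and the other vertices are uncolored. An isomorphism
$G_L\to H_M$ is thus an isomorphism $G\to H$ that takes $L$ to $M$
entry by entry.

Our algorithms start with the empty list and perform a sequence of
\emph{steps} that depends only on $n$. A step extends the current list
$L$ to a list $L'$, using the input numbering to break ties. We call it
\emph{canonical} if, for $G,H\in C$,
$$
G_L\cong H_M\quad\mbox{implies}\quad G_{L'}\cong H_{M'}.
$$
The output labels each vertex by its position in the final list.
\emph{If all steps are canonical and the final list is full on every
input from $C$, then this is a canonical labeling for $C$.} Indeed, on
isomorphic inputs the final lists satisfy $G_L\cong H_M$, which for
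full lists says that the renumbered graphs are equal. Non-isomorphic
inputs remain different under any renumbering. On inputs outside $C$ we
skip any choice that cannot be made and append the missing vertices at
the end, so that the output is always a bijection.

\section{Small separators}\label{s:sep}

\noindent
A set $X$ of vertices is a \emph{separator} of a graph $K$ if no
component of $K-X$ has more than $|K|/2$ vertices. A class is
\emph{hereditary} if it is closed under taking induced subgraphs.

\begin{theorem}[K\"obler and Verbitsky]\label{thm:sep}
  Fix $r$ and $k\ge1$. Let $C$ be a hereditary class in which each
  graph has a separator of at most $r$ vertices. If some complete
  invariant $f$ for $C^*$ is in \ac{k} (resp.\ \tc{k}), then some
  canonical labeling for $C$ is in \ac{k+1} (resp.\ \tc{k+1}).
\end{theorem}

\begin{proof}
  Let $G\in C$ and let $L$ be the current list. A \emph{candidate} in a
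  component $K$ of $G-L$ is a list $s$ of at most $r$ vertices of $K$
  that form a separator of $K$. Its \emph{value} is $f(G_{Ls})$. Every
  component has a candidate because $K\in C$, and candidates are
  nonempty because $K$ is connected. The algorithm repeats the
  following step $\lfloor\log_2n\rfloor+1$ times.

  \begin{quote}
    {\bf Splitting step.} In every component of $G-L$, choose a
    candidate of least value. Append the chosen candidates to $L$ in
    nondecreasing order of value.
  \end{quote}

  \begin{claim}
    The splitting step is canonical.
  \end{claim}

  \begin{proofofclaim}
    Let $G_L\cong H_M$, where we may assume that $L$ is not full. An
    isomorphism $G_L\to H_M$ takes components to components and
    candidates to candidates of the same value. Hence the multiset of
    chosen values is the same in both graphs. If the step appends
    $s_1,\ldots,s_m$ to $L$, it therefore appends some $t_1,\ldots,t_m$
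    to $M$ with $f(G_{Ls_i})=f(H_{Mt_i})$ for all $i$. Since $f$ is
    complete, there are isomorphisms
    $$
    \varphi_i\colon G_{Ls_i}\to H_{Mt_i},\qquad i=1,\ldots,m.
    $$
    Each $\varphi_i$ takes $L$ to $M$ and $s_i$ to $t_i$. So it maps
    the component $K_i$ of $G-L$ containing $s_i$ onto the component
    $K'_i$ of $H-M$ containing $t_i$.

    Let $\varphi$ take $L$ to $M$ and agree with $\varphi_i$ on $K_i$
    for each $i$. Every component occurs exactly once among the $K_i$,
    and likewise among the $K'_i$, so $\varphi$ is a bijection. It
    coincides with $\varphi_i$ on $L\cup K_i$, and neither graph has an
    edge between different components. Thus $\varphi$ is an isomorphism
    $G\to H$, and it takes $Ls_1\cdots s_m$ to $Mt_1\cdots t_m$.
  \end{proofofclaim}

  \noindent
  After $j$ steps, each component of $G-L$ has at most $n/2^j$
  vertices. The final list is therefore full, and the labeling is
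  canonical. To perform a step, we find the components of $G-Ls$ and
  compute $f(G_{Ls})$ for all the $O(n^r)$ lists $s$ of at most $r$
  vertices outside $L$ in parallel, and then count and sort. Apart from
  the calls to $f$, this is in \ac1. So a step has depth $O(\log^kn)$,
  and the algorithm has depth $O(\log^{k+1}n)$.
\end{proof}

\begin{remark}\label{rem:cand}\rm
  The Claim does not depend on candidates being separators. Its proof
  needs only that every component contains a candidate, that candidates
  are nonempty, and that isomorphisms preserve the property of being a
  candidate.
\end{remark}

\section{Bounded rigidity index}\label{s:rig}

\noindent
Say that a set or list of vertices of $G$ \emph{pins} a vertex $v$ if
every automorphism of $G$ that fixes it pointwise also fixes $v$. It is
\emph{fixing} if it pins all vertices. The \emph{rigidity index} of $G$
is the least size of a fixing set.

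Let $f$ be a complete invariant for $C^*$ and let $G\in C$. For $u$ and
$v$ outside a list $L$, we have $f(G_{Lu})=f(G_{Lv})$ if and only if an
automorphism of $G_L$ takes $u$ to $v$. So $L$ pins $v$ if and only if
no other vertex outside $L$ shares the value $f(G_{Lv})$. This lets us
perform the following step with one round of parallel calls to $f$.

\begin{quote}
  {\bf Closing step.} Append all vertices $v\notin L$ that are pinned
  by $L$, in increasing order of $f(G_{Lv})$.
\end{quote}

\noindent
The step is canonical, since an isomorphism $G_L\to H_M$ preserves
these values and there are no ties.

\begin{theorem}[K\"obler and Verbitsky]\label{thm:rig}
  Fix $r$ and $k\ge1$. Let $C$ be a class of graphs of rigidity index
  at most $r$. If some complete invariant $f$ for $C^*$ is in \ac{k},
  then so is some canonical labeling for $C$.
\end{theorem}

\begin{proof}
  Test all lists $s$ of at most $r$ vertices in parallel, and begin
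  with a fixing one for which $f(G_s)$ is least. Isomorphic graphs have
  the same least value, so this step is canonical. One closing step
  then makes the list full. Both steps have depth $O(\log^kn)$.
\end{proof}

\section{Excluded minors}\label{s:minor}

\noindent
The two steps can be alternated. Call a set $X$ of vertices a
\emph{weak separator} of a graph $K$ if the vertices that it pins in
$K$ form a separator of $K$. Both separators and fixing sets are
examples.

\begin{theorem}\label{thm:weak}
  Fix $r,k\ge1$. Let $C$ be a hereditary class in which each connected
  graph has a weak separator of at most $r$ vertices. If some complete
  invariant for $C^*$ is in \ac{k} (resp.\ \tc{k}), then some canonical
  labeling for $C$ is in \ac{k+1} (resp.\ \tc{k+1}).
\end{theorem}

\begin{proof}
  Redefine a candidate in a component $K$ of $G-L$ to be a nonempty
  list $s$ of at most $r$ vertices of $K$ such that the vertices of $K$
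  pinned by $Ls$ in $G$ form a separator of $K$. By the test of Section
  \ref{s:rig}, candidates can be recognized in depth $O(\log^kn)$.

  Every component $K$ has a candidate. Indeed, let $s$ list a weak
  separator of $K$ with at most $r$ vertices, or any single vertex of
  $K$ if that weak separator is empty. An automorphism of $G_{Ls}$ fixes
  $L$ and a vertex of $K$, so it restricts to an automorphism of $K$.
  Hence $Ls$ pins in $G$ every vertex that $s$ pins in $K$.

  By Remark \ref{rem:cand}, the splitting step is still canonical.
  Follow it by a closing step. The list $Ls_1\cdots s_m$ pins whatever
  any $Ls_i$ pins, so the two steps together remove a separator from
  every component. After $\lfloor\log_2n\rfloor+1$ repetitions the list
  is full.
\end{proof}

\noindent
To apply this we quote the Definable Structure Theorem, with the
definition of an ordered treelike decomposition spelled out (for the
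axioms see also \cite[Definition 8.1]{GM15}).
\bigskip

\noindent
{\bf The Grohe Theorem.}~\cite[Chapter 17]{Gro17} {\it For every graph
$Z$ there are a number $d$ and formulas of inflationary fixed-point
logic that define the following in each connected graph $K$ without a
$Z$-minor: an acyclic digraph whose nodes are $d$-tuples of vertices,
disjoint vertex sets $A_t$ and $S_t$ for each node $t$, and a linear
order on each set
$$
B_t=(A_t\cup S_t)\setminus\bigcup\{A_u: u\mbox{ is a child of }t\}.
$$
These objects satisfy four conditions.
\begin{enumerate}
\item Every neighbor of a vertex in $A_t$ lies in $A_t\cup S_t$.
\item If $u$ is a child of $t$, then $A_u\subseteq A_t$ and
  $S_u\subseteq A_t\cup S_t$.
\item For children $u$ and $w$ of the same node, either
  $(A_u,S_u)=(A_w,S_w)$ or
  $(A_u\cup S_u)\cap(A_w\cup S_w)=S_u\cap S_w$.
\item For some node $t$, the set $A_t$ contains all vertices of $K$.
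\end{enumerate}}

\begin{corollary}\label{cor:minor}
  Let $C$ be a hereditary class that excludes a fixed minor, and let
  $k\ge1$. If some complete invariant for $C^*$ is in \ac{k} (resp.\
  \tc{k}), then some canonical labeling for $C$ is in \ac{k+1} (resp.\
  \tc{k+1}).
\end{corollary}

\begin{proof}
  Let $K\in C$ be connected. Descending from the node given by
  condition 4, we reach a node $t$ with $|A_t|>|K|/2$ whose children $u$
  all have $|A_u|\le|K|/2$. For children $u$ and $w$ of $t$, condition 3
  and $A_w\cap S_w=\emptyset$ give $S_u\cap A_w=\emptyset$. With
  condition 2, this shows that $S_u\subseteq B_t$. By condition 1, a
  component of $K-B_t$ that meets $A_u$ is therefore contained in $A_u$.
  A component that meets no such $A_u$ avoids $A_t$. In both cases it
  has at most $|K|/2$ vertices, so $B_t$ is a separator.

  Automorphisms preserve definable relations. One that fixes the entries
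  of $t$ thus maps $B_t$ onto itself and preserves its linear order, so
  it fixes $B_t$ pointwise. The entries of $t$ form a weak separator of
  at most $d$ vertices, and Theorem \ref{thm:weak} applies.
\end{proof}

\section{Conclusion and open problems}\label{s:concl}

\noindent
Both reductions of K\"obler and Verbitsky can be carried out by
extending a single list of vertices, with the invariant applied only to
colorings of the input graph. For separators, the one fact to be
verified is that choices made in different components of the unlisted
part do not interfere.

Corollary \ref{cor:minor} is a reduction only. It does not supply a
complete invariant in \NC\ for classes with an excluded minor. It would
also be good to have an elementary proof that these classes have weak
separators of bounded size. Finally, we do not know the answer to
Question \ref{que:nc} for the class of all graphs.

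\begin{thebibliography}{10}

\bibitem{DN19}
Z.~Dvo\v{r}\'ak and S.~Norin.
Treewidth of graphs with balanced separations.
{\em Journal of Combinatorial Theory, Series B}, 137:137--144, 2019.

\bibitem{ES17}
M.~Elberfeld and P.~Schweitzer.
Canonizing graphs of bounded tree width in logspace.
{\em ACM Transactions on Computation Theory}, 9(3), 2017.
arXiv:1506.07810.

\bibitem{Gro17}
M.~Grohe.
{\em Descriptive Complexity, Canonisation, and Definable Graph
Structure Theory}.
Cambridge University Press, 2017.

\bibitem{GM15}
M.~Grohe and D.~Marx.
Structure theorem and isomorphism test for graphs with excluded
topological subgraphs.
{\em SIAM Journal on Computing}, 44(1):114--159, 2015.
Numbering as in arXiv:1111.1109.

\bibitem{Gur97}
Y.~Gurevich.
From invariants to canonization.
{\em Bulletin of the EATCS}, 63:115--119, 1997.

\bibitem{JK11}
T.~Junttila and P.~Kaski.
Conflict propagation and component recursion for canonical labeling.
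In {\em Proc.\ TAPAS 2011}, LNCS 6595, pages 151--162. Springer, 2011.

\bibitem{KV08}
J.~K\"obler and O.~Verbitsky.
From invariants to canonization in parallel.
In {\em Proc.\ CSR 2008}, LNCS 5010, pages 216--227. Springer, 2008.
arXiv:cs/0608074.

\bibitem{LRS24}
M.~Levet, P.~Rombach, and N.~Sieger.
Canonizing graphs of bounded rank-width in parallel via
Weisfeiler--Leman.
In {\em Proc.\ SWAT 2024}, LIPIcs 294, article 32, 2024.
arXiv:2306.17777.

\bibitem{Wag11}
F.~Wagner.
Graphs of bounded treewidth can be canonized in \ac1.
In {\em Proc.\ CSR 2011}, LNCS 6651, pages 209--222. Springer, 2011.

\end{thebibliography}

\end{document}
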